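# THE PRICE OF INEXACTNESS IN CONSTRAINT PRECONDITIONING FOR SYMMETRIC SADDLE POINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric saddle point systems whose (1,1) block has spectrum in $[a,b]\subset(0,\infty)$, and constraint preconditioners whose Schur complement is approximated with relative error $\varepsilon$. For a zero (2,2) block we find the set of all possible eigenvalues of the preconditioned matrix. We prove that, despite the Jordan blocks, this set gives the exact worst-case asymptotic convergence factor of GMRES over all dimensions. For fixed $a<b$ and $\varepsilon\to0$, the relative increase of the effective condition number is asymptotic to a positive constant times $\varepsilon^{2/3}$, $\varepsilon^{1/2}$ or $1/\log(1/\varepsilon)$, according as $1$ lies inside, at an end of, or outside $[a,b]$. A two-sided rescaling of the preconditioner reduces the increase to order $\varepsilon$. We then find the minimax error of deterministic matrix-free algorithms for the Schur complement system, under separate budgets for outer and inner work. The value is exact when the inner budget is a multiple of the outer one or does not exceed it, and is correct within a factor two otherwise. The GMRES results extend to semidefinite (2,2) blocks once $[a,b]$ is enlarged to contain $1$. The other results extend when $a\le1\le b$.

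**Key words.** saddle point matrices, constraint preconditioning, GMRES, Jordan blocks, inner-outer iterations, minimax error.

**AMS subject classifications.** 65F08, 65F10, 65Y20

**1. Introduction.** Mixed finite element methods and equality constrained optimization lead to linear systems

$$
\mathcal A\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f_1\\f_2\end{bmatrix},\qquad 
\mathcal A=\begin{bmatrix}A&B^\top\\B&-C\end{bmatrix},\qquad B\in\mathbb R^{m\times n},\quad m\le n. \tag{1.1}
$$

Here $A$ and $C$ are symmetric, $C\ge0$, and $H=BB^\top+C$ is nonsingular. We suppose that a preconditioner for $A$ has been absorbed into the data, so that

$$
aI\le A\le bI,\qquad 0<a<b,\qquad \kappa=b/a. \tag{1.2}
$$

The inexact constraint preconditioner is

$$
\mathcal P_{\rm inex}=\begin{bmatrix}I&0\\B&I\end{bmatrix}\begin{bmatrix}I&0\\0&-H_{\rm inex}\end{bmatrix}\begin{bmatrix}I&B^\top\\0&I\end{bmatrix},
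$$

where $H_{\rm inex}$ is symmetric and

$$
(1-\varepsilon_-)H\le H_{\rm inex}\le(1+\varepsilon_+)H,\qquad 0\le\varepsilon_-<1,\quad \varepsilon_+\ge0. \tag{1.3}
$$

We put $\varepsilon=\max\{\varepsilon_-,\varepsilon_+\}$ and assume $\varepsilon>0$. Condition (1.3) says that the eigenvalues of $H_{\rm inex}^{-1}H$ lie in $[c,d]$, where $c=1/(1+\varepsilon_+)$ and $d=1/(1-\varepsilon_-)$. We write $\chi=d/c$. Data of any dimension satisfying (1.2) and (1.3) are called *admissible*.

For $H_{\rm inex}=H$ the preconditioned matrix has real eigenvalues, and its unit eigenvalue is in general defective [10], [16]. Sesana and Simoncini [24] computed its Weyr canonical form. They showed how an error in $H$ splits the Jordan blocks of order two, moving eigenvalues by about $\sqrt\varepsilon$. Their motivation was to explain why the inexact preconditioner performs well in spite of this sensitivity. A perturbation expansion does not by itself say how much convergence is lost, or whether another method would lose less. We answer both questions in the worst-case sense.

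Inclusion regions for the eigenvalues were derived in [2], [3], [14], and convergence bounds for related iterations in [1], [15], [25]. With suitable one-sided approximations the spectrum is real and conjugate gradients can be used [23]. We know of no earlier determination of the worst-case GMRES rate for $\mathcal P_{\rm inex}$ when nonreal eigenvalues occur. Theorem 2.2 provides it for all values of the parameters.

Write this rate as $(\sqrt{\kappa_{\rm eff}}-1)/(\sqrt{\kappa_{\rm eff}}+1)$. For $C=0$ the exact preconditioner has $\kappa_{\rm eff}=\kappa$. For $C=0$, fixed $a,b$ and $\varepsilon\to0$, Theorems 3.2 and 4.1 give the following orders, together with the leading constants.

| preconditioner | position of $1$ | order of $\kappa_{\rm eff}/\kappa-1$ |
|---|---|---|
| $\mathcal P_{\rm inex}$ | $1\notin[a,b]$ | $1/\log(1/\varepsilon)$ |
| $\mathcal P_{\rm inex}$ | $1\in\{a,b\}$ | $\varepsilon^{1/2}$ |
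| $\mathcal P_{\rm inex}$ | $a<1<b$ | $\varepsilon^{2/3}$ |
| $\operatorname{diag}(I,I/a)\,\mathcal P_{\rm inex}\operatorname{diag}(I,I/b)$ | any | $\varepsilon$ |

Of the three regimes for $\mathcal P_{\rm inex}$, the third has the *largest* eigenvalue displacement, of order $\varepsilon^{1/3}$, and the *smallest* loss.

The preconditioner in the last row has the form of the two-parameter family of Krzyżanowski [11]; see also [17] and the recent assessment [9]. Its symmetrization follows the idea of Bramble and Pasciak [4]. Our contribution is the choice of parameters and the optimality result, Theorem 4.2.

That theorem concerns $k$ outer steps and a total of $l$ inner steps. Inner-outer Chebyshev iterations were analyzed in [6], [7]. For strongly convex minimization under affine constraints, the optimal orders of $k$ and $l$ per digit of accuracy are $\sqrt\kappa$ and $\sqrt{\kappa\chi}$, and they are attained with Chebyshev inner iterations [21], [22]. Those results leave a constant factor in the exponent undetermined. For the linear problem we determine the exponent as a joint function of $k$ and $l$.

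We treat $C=0$ in sections 2–4 and $C\ge0$ in section 5. Arithmetic is exact throughout. We write $[x;y]$ for stacked vectors, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_M^2=x^*Mx$. The set $\Pi_k$ consists of the polynomials of degree at most $k$ with $p(0)=1$. For a compact set $X\not\ni0$ let

$$
E_k(X)=\min_{p\in\Pi_k}\max_X|p|,\qquad \rho(X)=\lim_{k\to\infty}E_k(X)^{1/k}=\inf_k E_k(X)^{1/k}.
$$

Suppose that $X$ has positive logarithmic capacity. If $0$ is in the unbounded component of its complement, then $\rho(X)=e^{-g_X(0)}<1$, where $g_X$ is the Green function of that component with pole at infinity. Otherwise $\rho(X)=1$. See [5] and [19, Chap. 5].

**2. Case $C=0$. Eigenvalues and worst-case convergence.** For $\lambda\notin[a,b]$, the Schur complement of $A-\lambda I$ in $\mathcal A-\lambda\mathcal P_{\rm inex}$ is

$$
Z(\lambda)=\lambda(H_{\rm inex}-H)-(\lambda-1)^2B(A-\lambda I)^{-1}B^\top .
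$$

Let $J=[-\varepsilon_-,\varepsilon_+]$, and let $\Sigma(\lambda)$ be the convex hull of $\{(\alpha-\lambda)^{-1}:a\le\alpha\le b\}$. Expanding $B^\top y$ in eigenvectors of $A$ gives, for $0\ne y\in\mathbb C^m$,

$$
\frac{y^*Z(\lambda)y}{y^*Hy}=\lambda e-(\lambda-1)^2s\qquad\text{for some } e\in J,\ s\in\Sigma(\lambda). \tag{2.1}
$$

We therefore define

$$
\Omega=[a,b]\cup\{\lambda\notin[a,b]:\ \lambda e=(\lambda-1)^2s\ \text{ for some } e\in J,\ s\in\Sigma(\lambda)\}.
$$

This set has an explicit description in terms of

$$
\beta=2-a-b,\qquad \sigma=(1-a)(b-1).
$$

PROPOSITION 2.1. *For $e\in J$ and $\alpha\in[a,b]$, both roots of*

$$
(1+e)\lambda^2-(2+e\alpha)\lambda+1=0 \tag{2.2}
$$

*belong to $\Omega$, and every real point of $\Omega\setminus[a,b]$ is such a root. A nonreal $\lambda$ belongs to $\Omega$ if and only if some nonzero $e\in J$ satisfies both*

$$
e\big((1+e)|\lambda|^2-1\big)\le0, \tag{2.3}
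$$

$$
(1+e)|\lambda-1|^4\le e\big(\beta|\lambda-1|^2-\sigma(|\lambda|^2-1)\big). \tag{2.4}
$$

*If in addition equality holds in (2.4), the corresponding $s$ is a convex combination of $(a-\lambda)^{-1}$ and $(b-\lambda)^{-1}$.*

*Proof.* The choice $s=(\alpha-\lambda)^{-1}$ gives (2.2). For real $\lambda$ every point of $\Sigma(\lambda)$ has this form.

Now let $\operatorname{Im}\lambda>0$; the other half-plane follows by conjugation. All points of $\Sigma(\lambda)$ have positive imaginary part, so $e\ne0$. The equation defining $\Omega$ reads

$$
s=\frac1{w-\lambda},\qquad w=\lambda+\frac{(\lambda-1)^2}{e\lambda}.
$$

Let $D$ be the closed disk whose boundary passes through $a,b,\lambda$. The map $w\mapsto1/(w-\lambda)$ sends the closed lower half-plane to a disk. It sends $D$ to a half-plane bounded by the line through the images of $a$ and $b$. The intersection of the two images is the circular segment $\Sigma(\lambda)$, and its chord comes from $\partial D$.

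Put $q(w)=|w-1|^2+\beta\operatorname{Re}(w-1)-\sigma$, which vanishes at $a$ and $b$, and

$$
t=\frac{\operatorname{Im}w}{\operatorname{Im}\lambda}=1+\frac{1-|\lambda|^{-2}}e .
$$

Then $w\in D$ means $q(w)\le tq(\lambda)$. Hence $s\in\Sigma(\lambda)$ exactly when $t\le0$ and $q(w)\le tq(\lambda)$. The first condition is (2.3). With $R=|\lambda-1|^2$ and $u=\operatorname{Re}\lambda-1$,

$$
\begin{aligned}
e^2|\lambda|^2\big(q(w)-tq(\lambda)\big)
&=R^2+e\big[2Ru+2R^2+\beta(2u^2-R+Ru)-(2u+R)(R+\beta u-\sigma)\big]\\
&=(1+e)R^2-e\big[\beta R-\sigma(2u+R)\big].
\end{aligned}
$$

Since $2u+R=|\lambda|^2-1$, the second condition is (2.4). □

Let $\mathcal M=\mathcal A\mathcal P_{\rm inex}^{-1}$. We measure residuals in the norm $\|[r_1;r_2]\|_*^2=\|r_1\|^2+r_2^*H_{\rm inex}^{-1}r_2$, which is unaffected by a rescaling of the constraints. The worst relative residual after $k$ steps of GMRES is

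$$
\omega_k=\sup\ \min_{p\in\Pi_k\text{ real}}\frac{\|p(\mathcal M)r\|_*}{\|r\|_*},
$$

where the supremum runs over all admissible data and all real $r\ne0$.

THEOREM 2.2. *Let $C=0$. The set $\Omega$ is compact, and it is the union of the spectra of $\mathcal M$ over all admissible data. Each of its points is attained with $m=1$ and $n\le3$. For every $\rho'>\rho(\Omega)$ there is a constant $K=K(a,b,\varepsilon_\pm,\rho')$ such that*

$$
\rho(\Omega)^k\le\omega_k\le K\rho'^{\,k},\qquad k\ge1.
$$

*In particular, $\omega_k^{1/k}\to\rho(\Omega)$.*

*Proof.* If $\lambda\notin[a,b]$ is an eigenvalue, then $Z(\lambda)$ is singular, and (2.1) gives $\lambda\in\Omega$.

Conversely, each $s\in\Sigma(\lambda)$ is a convex combination $\sum_{i=1}^3t_i/(\alpha_i-\lambda)$ with $\alpha_i\in[a,b]$. The data

$$
A=\operatorname{diag}(\alpha_1,\alpha_2,\alpha_3),\qquad B=[\sqrt{t_1},\sqrt{t_2},\sqrt{t_3}],\qquad H_{\rm inex}=1+e \tag{2.5}
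$$

give $Z(\lambda)=\lambda e-(\lambda-1)^2s$. A point $\lambda\in[a,b]$ is obtained with $A=\lambda I$ and an eigenvector $[x;0]$, where $Bx=0$. Thus $\Omega$ is the union of the spectra of a compact family of nonsingular matrices. It is compact and omits $0$.

A congruence with $\operatorname{diag}(I,H_{\rm inex}^{-1/2})$ reduces any admissible problem to one with $H_{\rm inex}=I$. Then $\|\cdot\|_*$ is the Euclidean norm and $cI\le H\le dI$. We use this normalization from now on in the proof.

Let $\Gamma$ be a compact set disjoint from $\Omega$. By compactness, the modulus of the right side of (2.1) is at least some $\delta>0$ for all $\lambda\in\Gamma$, $e\in J$ and $s\in\Sigma(\lambda)$. Hence $\|Z(\lambda)^{-1}\|\le1/(c\delta)$. Also $\|B\|^2\le d$ and $\|(A-\lambda I)^{-1}\|\le1/\operatorname{dist}(\Gamma,[a,b])$. By block inversion,

$$
(\mathcal M-\lambda I)^{-1}=\mathcal P_{\rm inex}(\mathcal A-\lambda\mathcal P_{\rm inex})^{-1}
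$$

is bounded on $\Gamma$, uniformly over all admissible data.

Choose $N$ and $p\in\Pi_N$ with $|p|<\rho'^{\,N}$ on $\Omega$. We may take $p$ real, because $\Omega$ is symmetric about the real axis. Choose a contour $\Gamma$ surrounding $\Omega$ on which the same inequality holds. Cauchy's formula gives $\|p(\mathcal M)^i\|\le K'\rho'^{\,Ni}$, with $K'$ independent of $i$ and of the data. Taking $i=\lfloor k/N\rfloor$ proves the upper bound.

For the lower bound we argue as for normal matrices [8]. Let $p_*$ attain $E_k(\Omega)$. The characterization of best uniform approximations [20] provides finitely many $\lambda_i\in\Omega$ with $|p_*(\lambda_i)|=E_k(\Omega)$, and positive weights $\mu_i$ of sum one, such that

$$
\sum_i\mu_i\overline{p_*(\lambda_i)}\,(p-p_*)(\lambda_i)=0\qquad(p\in\Pi_k).
$$

For each $i$ choose an admissible problem with a unit eigenvector $v_i$ for $\lambda_i$. The direct sum of two copies of each problem is admissible. Let $r$ have the components $\sqrt{\mu_i}\operatorname{Re}v_i$ and $\sqrt{\mu_i}\operatorname{Im}v_i$. Then $\|r\|=1$, and every real $p\in\Pi_k$ satisfies

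$$
\|p(\mathcal M)r\|^2=\sum_i\mu_i|p(\lambda_i)|^2\ge E_k(\Omega)^2\ge\rho(\Omega)^{2k}.\qquad\square
$$

For GMRES in the Euclidean norm, the upper bound is multiplied by at most the square root of the condition number of $\operatorname{diag}(I,H_{\rm inex})$. The lower bound is unchanged, since its examples have $H_{\rm inex}=I$.

COROLLARY 2.3. *If $b(1-\sqrt{1-\varepsilon_-})<2$, then $\rho(\Omega)<1$. Otherwise $\omega_k=1$ for all $k$.*

*Proof.* Equation (2.2) has a negative root exactly when $2+e\alpha\le-2\sqrt{1+e}$, that is, when $\alpha(1-\sqrt{1+e})\ge2$. In the first case $\Omega$ therefore misses $(-\infty,0]$.

In the second case $b>2$. Take $\alpha=b$, and decrease $e$ from $0$ until $b(1-\sqrt{1+e})=2$. Strictly between these two values of $e$ we have $|2+eb|<2\sqrt{1+e}$. The roots thus move along conjugate nonreal arcs from $1$ to a negative number. These arcs enclose $0$, so $\rho(\Omega)=1$. □

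**3. Case $C=0$. The loss caused by a small error.** When $\rho=\rho(\Omega)<1$ we set

$$
\kappa_{\rm eff}=\Big(\frac{1+\rho}{1-\rho}\Big)^2 .
$$

In this section $a,b$ are fixed and $\varepsilon_\pm=\tau_\pm\varepsilon$, with fixed $\tau_\pm\ge0$ and $\max\{\tau_-,\tau_+\}=1$. One-sided approximations of $H$ are included.

LEMMA 3.1. *As $\varepsilon\to0$, the points of $\Omega\setminus[a,b]$ satisfy $|\lambda-1|=O(\varepsilon^{1/3})$ if $a<1<b$, and $|\lambda-1|=O(\varepsilon^{1/2})$ otherwise. Every point of $\Omega$ is joined to $[a,b]\cup\{1\}$ by a path in $\Omega$.*

*Proof.* With $z=\lambda-1$, equation (2.2) becomes $(1+e)z^2+e(2-\alpha)z+e(1-\alpha)=0$. Its roots satisfy

$$
z^2=e(\alpha-1)+O(|e|^{3/2}). \tag{3.1}
$$

This covers the real points. At a nonreal point, (2.4) gives $|z|^4=O(\varepsilon)(|z|^2+|z|)$, so $z=O(\varepsilon^{1/3})$. Moreover, (2.3) implies $e(|\lambda|^2-1)<0$. If $1\notin(a,b)$, then $\sigma\le0$, and (2.4) yields $(1+e)|z|^2\le e\beta$.

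For the last assertion, move $e$ to $0$ in (2.5) and follow the eigenvalue continuously. At $e=0$ all eigenvalues lie in $[a,b]\cup\{1\}$, because $0\notin\Sigma(\lambda)$. □

To state the constants we recall some facts on conformal maps. Let $X$ be a compact connected set, symmetric about $\mathbb R$, such that $X\cap\mathbb R$ is a nondegenerate interval. Composing the exterior Riemann map with a Joukowski map and a real affine map gives a conformal map

$$
\Psi_X(\xi)=\xi+\frac{h(X)}\xi+O(\xi^{-2})
$$

from the unbounded component of $\mathbb C\setminus X$ onto the complement of a real interval $[u(X),v(X)]$. It commutes with conjugation, and maps the two real rays outside $X$ increasingly onto those outside the interval. The number $h(X)$ is the half-plane capacity of the upper half of $X$ [12]. We need two properties.

(P1) If $X\not\subset\mathbb R$, then $h(X)>0$ and $v(X)>\max(X\cap\mathbb R)$. Indeed, $\Psi_X^{-1}$ maps the upper half-plane into itself. It therefore has the Nevanlinna representation $w+\int(t-w)^{-1}d\mu(t)$, with a positive measure $\mu$ on $[u(X),v(X)]$ of mass $h(X)$. This measure is nonzero since $\Psi_X$ is not the identity. Letting $w\downarrow v(X)$ gives the second inequality.

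(P2) If such sets $X_\varepsilon$ converge to such a set $X$ in the Hausdorff metric, then $\Psi_{X_\varepsilon}-\Psi_X\to0$ uniformly near infinity, $h(X_\varepsilon)\to h(X)$, and $v(X_\varepsilon)\to v(X)$. This follows from Carathéodory's kernel theorem [18, Thm. 1.8], applied to the exterior Riemann maps.

Define

$$
\begin{aligned}
Y_1&=[-2,2]\cup\{\xi:\ |\xi|^4\le2\max(\tau_-\operatorname{Re}\xi,\,-\tau_+\operatorname{Re}\xi)\},\\
Y_2&=[-2,\sqrt{\tau_-}\,]\cup\{\xi:\ |\xi|^2\le\tau_+,\ \operatorname{Re}\xi\le0\},
\end{aligned}
$$

and put $\gamma_1=h(Y_1)$, $\gamma_2=v(Y_2)$. These numbers depend only on $\tau_\pm$. Both are positive: this follows from (P1), except that for $\tau_+=0$ the set $Y_2$ is real and $\gamma_2=1$.

THEOREM 3.2. *Let $C=0$, and let $\varepsilon\to0$ with $a,b,\tau_\pm$ fixed.*

(i) *If $a<1<b$, then*

$$
\frac{\kappa_{\rm eff}}\kappa-1\sim\gamma_1\,\frac{b-a}{\big((1-a)(b-1)\big)^{1/3}}\ \varepsilon^{2/3}.
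$$

(ii) *If $b=1$, then*

$$
\frac{\kappa_{\rm eff}}\kappa-1\sim\gamma_2\sqrt{(b-a)\varepsilon}.
$$

*The same holds for $a=1$, with $\tau_-$ and $\tau_+$ interchanged in the definition of $\gamma_2$.*

(iii) *If $1\notin[a,b]$ and $\vartheta=\sqrt{(b-1)/(a-1)}$, then*

$$
\frac{\kappa_{\rm eff}}\kappa-1\sim\frac{2(b-a)}{\sqrt{ab}\,\log(1/\varepsilon)}\ \log\Big|\frac{\vartheta+1}{\vartheta-1}\Big|\ \log\Big|\frac{\vartheta+\sqrt\kappa}{\vartheta-\sqrt\kappa}\Big|.
$$

*Proof.* (i) Put $\delta=(\sigma\varepsilon)^{1/3}$, $\lambda=1+\delta\xi$, and

$$
X_\varepsilon=\{\xi:\ |\xi|\le2,\ 1+\delta\xi\in\Omega\}. \tag{3.2}
$$

By Lemma 3.1, $\Omega\cap\mathbb R=[a,b]$ for small $\varepsilon$, and $\xi$ stays bounded at the nonreal points of $\Omega$. Dividing (2.4) by $\delta^4$ gives

$$
(1+e)|\xi|^4\le\frac e\varepsilon\big(-2\operatorname{Re}\xi+O(\delta)\big).
$$

So all limits of nonreal points satisfy the inequality in the definition of $Y_1$. In particular, they have modulus at most $2^{1/3}<2$.

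Conversely, let a nonreal $\xi$ satisfy that inequality strictly. Take $e=-\varepsilon_-$ if $\operatorname{Re}\xi>0$, and $e=\varepsilon_+$ if $\operatorname{Re}\xi<0$. Then (2.4) holds for small $\varepsilon$. So does (2.3), because $(1+e)|\lambda|^2-1=2\delta\operatorname{Re}\xi+O(\delta^2)$. Such points are dense in $Y_1\setminus\mathbb R$.

It follows that $X_\varepsilon\to Y_1$ in the Hausdorff metric, and that $\Omega=[a,b]\cup(1+\delta X_\varepsilon)$ for small $\varepsilon$. The paths of Lemma 3.1, stopped at their first real point, show that $X_\varepsilon$ is connected. The function

$$
\varphi(\lambda)=1+\delta\,\Psi_{X_\varepsilon}\big((\lambda-1)/\delta\big)
$$

therefore maps the unbounded component of $\mathbb C\setminus\Omega$ conformally onto the complement of $[\varphi(a),\varphi(b)]$. Conformal invariance of the Green function gives

$$
\kappa_{\rm eff}=\frac{\varphi(b)-\varphi(0)}{\varphi(a)-\varphi(0)} .
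$$

By (P2), $\varphi(\lambda)=\lambda+\gamma_1\delta^2/(\lambda-1)+o(\delta^2)$ for fixed $\lambda\ne1$. Hence

$$
\frac{\kappa_{\rm eff}}\kappa=\frac{1+\gamma_1\delta^2/(b-1)}{1-\gamma_1\delta^2/(1-a)}+o(\delta^2)=1+\gamma_1\frac{b-a}\sigma\,\delta^2+o(\delta^2).
$$

(ii) Let $b=1$, so that $\sigma=0$ and $\beta=b-a$. Use (3.2) with $\delta=\sqrt{(b-a)\varepsilon}$. Conditions (2.3) and (2.4) become

$$
e>0,\qquad(1+e)|\lambda|^2\le1,\qquad(1+e)|\xi|^2\le e/\varepsilon .
$$

They force $\xi$ into the half-disk in $Y_2$. Each nonreal interior point of that half-disk satisfies them for small $\varepsilon$, with $e=\varepsilon_+$.

For $e>0$, equation (2.2) has no root above $1$. For $e\le0$ its roots are real and $1$ lies between them. The larger root is continuous in $(e,\alpha)$, so $\Omega\cap\mathbb R$ is an interval for small $\varepsilon$. By (3.1) its right end is $1+\delta(\sqrt{\tau_-}+o(1))$.

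Thus $X_\varepsilon\to Y_2$, and $X_\varepsilon$ is connected as before. Now $\varphi$ maps the unbounded component of $\mathbb C\setminus\Omega$ onto the complement of $[\varphi(a),1+\delta v(X_\varepsilon)]$. Since $\varphi(a)=a+O(\delta^2)$ and $\varphi(0)=O(\delta^2)$, we obtain $\kappa_{\rm eff}/\kappa=1+\gamma_2\delta+o(\delta)$.

For $a=1$ we have $\beta=-(b-a)$, and the same argument applies with the signs of $e$ and $\xi$ reversed. The left end of the image interval is then $1-\gamma_2\delta+o(\delta)$, which gives the same formula.

(iii) For small $\varepsilon$, Lemma 3.1 shows that $\Omega_1=\Omega\setminus[a,b]$ is a compact connected set containing $1$, of diameter $O(\sqrt\varepsilon)$. By (3.1) with $|e|=\varepsilon$, its diameter is also at least a constant times $\sqrt\varepsilon$. The capacity of a continuum lies between a quarter of its diameter and its diameter. Hence

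$$
-\log\operatorname{cap}\Omega_1=\tfrac12\log(1/\varepsilon)+O(1).
$$

Let $g(\lambda,w)$ be the Green function of the complement of $[a,b]$ in the sphere. Let $\mu$ be the equilibrium measure of $\Omega_1$, and put $U(\lambda)=\int g(\lambda,w)\,d\mu(w)$. The logarithmic potential of $\mu$ is continuous and equals $-\log\operatorname{cap}\Omega_1$ on the continuum $\Omega_1$ [19]. Since $g(\lambda,w)=-\log|\lambda-w|+O(1)$ near $(1,1)$,

$$
U=\tfrac12\log(1/\varepsilon)+O(1)\quad\text{on }\Omega_1 .
$$

Both $U$ and $g(\cdot,\infty)-g_\Omega$ are bounded and harmonic in the unbounded component of $\mathbb C\setminus\Omega$, and both vanish on $[a,b]$. On the rest of the boundary the second function equals $g(1,\infty)+o(1)$. The maximum principle, together with $U(0)\to g(1,0)$, gives

$$
\log\frac{\rho(\Omega)}{\rho([a,b])}=g(0,\infty)-g_\Omega(0)\sim\frac{2\,g(1,\infty)\,g(1,0)}{\log(1/\varepsilon)} .
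$$

The map $\lambda\mapsto\sqrt{(b-\lambda)/(a-\lambda)}$ sends the complement of $[a,b]$ to the right half-plane, and sends $1,\infty,0$ to $\vartheta,1,\sqrt\kappa$. This identifies $g(1,\infty)$ and $g(1,0)$ with the last two logarithms in (iii). Finally, the derivative of $\log\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ with respect to $\log\kappa$ is $\sqrt{ab}/(b-a)$. □

For $C=0$ one can select the regime by replacing $A$ with $A/\theta$. Scaling the whole spectrum to one side of $1$, as is convenient in [24], gives the largest asymptotic loss. For $a<\theta<b$ the coefficient in (i) becomes

$$
\gamma_1(b-a)\,[\theta(\theta-a)(b-\theta)]^{-1/3},
$$

which is smallest at $\theta=\big(a+b+\sqrt{a^2-ab+b^2}\,\big)/3$.

EXAMPLE 3.3. Let

$$
A=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},\qquad B=[0,1],\qquad H_{\rm inex}=1+e .
$$

The eigenvalues $1+z$ of $\mathcal M$ solve $z^3=e(1+z)(\tfrac14-z^2)$. For $e=0.004$ all three lie at distance about $0.1$ from $1$. Here $A-I$ is nonsingular, but $B(A-I)^{-1}B^\top=0$, and the exactly preconditioned matrix has a Jordan block of order three. This is the origin of the scale $\varepsilon^{1/3}$. Half-plane capacity scales as the square of length, which explains the loss $\varepsilon^{2/3}$.

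**4. Case $C=0$. A rescaled preconditioner and its optimality.** The double factor $(\lambda-1)^2$ in $Z(\lambda)$ appears because both triangular factors of $\mathcal P_{\rm inex}$ use the same approximation of $A$. We use $aI$ in one factor and $bI$ in the other:

$$
\mathcal P_{ab}=\begin{bmatrix}I&0\\0&I/a\end{bmatrix}\mathcal P_{\rm inex}\begin{bmatrix}I&0\\0&I/b\end{bmatrix}=\mathcal L\begin{bmatrix}I&0\\0&-I\end{bmatrix}\mathcal D\,\mathcal U,
$$

where

$$
\mathcal L=\begin{bmatrix}I&0\\B/a&I\end{bmatrix},\qquad\mathcal D=\begin{bmatrix}I&0\\0&H_{\rm inex}/(ab)\end{bmatrix},\qquad\mathcal U=\begin{bmatrix}I&B^\top/b\\0&I\end{bmatrix}.
$$

Define the commuting positive semidefinite matrices

$$
F=I-A/b,\qquad G=A/a-I,\qquad T=\frac{(a+b)I-A}{ab}=\frac Ib+\frac Fa=\frac Ia-\frac Gb .
$$

Multiplication gives

$$
\mathcal N:=\begin{bmatrix}I&0\\0&-I\end{bmatrix}\mathcal L^{-1}\mathcal A\,\mathcal U^{-1}=\begin{bmatrix}A&FB^\top\\BG&BTB^\top\end{bmatrix},
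$$

so $\mathcal A\mathcal P_{ab}^{-1}$ is similar to $\mathcal D^{-1}\mathcal N$. We compare $\mathcal N$ with the symmetric matrix

$$
\mathcal K=\begin{bmatrix}A&(FG)^{1/2}B^\top\\B(FG)^{1/2}&BTB^\top\end{bmatrix}.
$$

THEOREM 4.1. *Let $C=0$. The eigenvalues of $\mathcal A\mathcal P_{ab}^{-1}$ are those of $\mathcal D^{-1}\mathcal K$. They are real, and over all admissible data they fill the interval $[ac,bd]$. The bounds of Theorem 2.2 hold for $\mathcal P_{ab}$ with this interval in place of $\Omega$. Thus $\kappa_{\rm eff}=\kappa\chi$ for $\mathcal P_{ab}$.*

*Proof.* For $\lambda\notin[a,b]$, the matrices $\mathcal N-\lambda\mathcal D$ and $\mathcal K-\lambda\mathcal D$ have the same leading block and the same Schur complement. Their determinants therefore agree for all $\lambda$. With

$$
V_1=[(aG)^{1/2};\,B(F/a)^{1/2}],\qquad V_2=[(bF)^{1/2};\,-B(G/b)^{1/2}],
$$

we have

$$
\mathcal K=\operatorname{diag}(aI,BB^\top/b)+V_1V_1^\top=\operatorname{diag}(bI,BB^\top/a)-V_2V_2^\top .
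$$

Since $c\le1\le d$, it follows that

$$
ac\,\mathcal D\le\operatorname{diag}(aI,H/b)\le\mathcal K\le\operatorname{diag}(bI,H/a)\le bd\,\mathcal D. \tag{4.1}
$$

Points of $[a,b]$ are attained as in Theorem 2.2. For $A=bI$ the spectrum contains that of $aH_{\rm inex}^{-1}H$, and for $A=aI$ it contains that of $bH_{\rm inex}^{-1}H$. This supplies $[ac,a]$ and $[b,bd]$.

Finally, normalize $H_{\rm inex}=I$. The inverse of the common Schur complement is a block of $(\mathcal K-\lambda\mathcal D)^{-1}$. By (4.1) it is uniformly bounded on compact sets disjoint from $[ac,bd]$. The proof of Theorem 2.2 now applies. □

In Example 3.3, with $a=1/2$ and $b=3/2$, the eigenvalues become $1/2$, $3/2$ and $1/(1+e)$.

One could also improve $H_{\rm inex}$ by inner iterations, vary their number, or reuse earlier information. The following model includes all such deterministic strategies.

An *algorithm* receives $a,b,\varepsilon_\pm$ and the right-hand side. It accesses the matrices only through products with vectors. Each query, and the output, is an arbitrary deterministic function of the information obtained so far. For integers $k,l\ge1$, *budget* $(k,l)$ allows

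- fewer than $k$ products with $A$;
- fewer than $l$ products with each of $B$, $B^\top$ and $C$;
- at most $l$ products with $H_{\rm inex}^{-1}$.

The offsets reflect the fact that the residual of a zero initial guess is free.

Let $S=C+BA^{-1}B^\top$, and let $[x_*;y_*]$ solve (1.1). For $f_1=0$ we have $Sy_*=-f_2$. Let $\mathsf E_0(k,l)$ be the infimum, over algorithms with budget $(k,l)$, of the worst error $\|y-y_*\|_S/\|y_*\|_S$ over admissible data with $f_1=0$, $f_2\neq0$. Let $\mathsf E(k,l)$ be the corresponding relative error for the full solution and arbitrary nonzero right-hand sides, in the norm

$$
|||[x;y]|||^2=\|Ax+B^\top y\|_{A^{-1}}^2+\|y\|_S^2 .
$$

Restriction to $f_1=0$ shows that $\mathsf E_0\le\mathsf E$.

Define $\eta$ and $\phi(j)$, $j\ge0$, by

$$
\tanh\frac\eta2=\frac1{\sqrt\chi},\qquad\tanh\frac{\phi(j)}2=\frac1{\sqrt\kappa}\tanh\frac{j\eta}2 .
$$

For $l=jk+i$, with integers $j\ge0$ and $0\le i<k$, put

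$$
\Phi(k,l)=(k-i)\,\phi(j)+i\,\phi(j+1).
$$

The derivative $\phi'(j)=\eta\kappa^{-1/2}/\big(1+(1-\kappa^{-1})\sinh^2(j\eta/2)\big)$ is decreasing, and $\phi(0)=0$. Hence $\Phi(k,l)$ is the largest value of $\sum\phi(j_t)$ over partitions of $l$ into at most $k$ positive integers $j_t$.

THEOREM 4.2. *Let $C=0$. For all $k,l\ge1$,*

$$
\frac1{\cosh\Phi(k,l)}\le\mathsf E_0(k,l)\le\frac2{\cosh\Phi(k,l)} .
$$

*If $k$ divides $l$, or if $l\le k$, the factor $2$ can be replaced by $1$. The same upper bounds hold for $\mathsf E(k+2\nu,l+1)$, where $\nu=\lceil\sqrt\kappa/2\rceil$. The lower bound remains true if each product with $A$ may be replaced by an exact solve with $A$.*

*Proof of the upper bounds.* Recall that for a spectral interval $[\lambda_1,\lambda_2]$ with $\sqrt{\lambda_1/\lambda_2}=\tanh(\theta/2)$, the residual polynomial of $j$ Chebyshev steps is bounded there by $\operatorname{sech}j\theta$.

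Let $M_j$ be the symmetric approximation of $H^{-1}$ given by $j\ge1$ Chebyshev steps from zero, preconditioned by $H_{\rm inex}$. It costs $j$ products with $H_{\rm inex}^{-1}$ and $j-1$ with $H$. The eigenvalues of $M_jH$ lie between $1\pm\operatorname{sech}j\eta$. Let $\mathcal D_j$ be $\mathcal D$ with $M_j^{-1}$ in place of $H_{\rm inex}$. By (4.1), the spectrum of $\mathcal D_j^{-1}\mathcal K$ lies in

$$
[\,a(1-\operatorname{sech}j\eta),\ b(1+\operatorname{sech}j\eta)\,],
$$

and this interval has $\theta=\phi(j)$.

In the variables $[u;y]=\mathcal U[x;y]$, system (1.1) reads $\mathcal N[u;y]=[f_1;Bf_1/a-f_2]$. One product with $\mathcal N$ needs one product with each block:

$$
w=B^\top y,\qquad x=u-w/b,\qquad t=Ax+w,\qquad\mathcal N[u;y]=[t;\,B(t/a-x)]. \tag{4.2}
$$

Write $l=jk+i$ as above. Perform $k-i$ Chebyshev steps preconditioned by $\mathcal D_j$, omitting them if $j=0$. Then restart and perform $i$ steps with $\mathcal D_{j+1}$. For $f_1=0$ and a zero initial guess, this uses at most $k-1$ products with $A$, $l-1$ with each of $B$ and $B^\top$, and $l$ with $H_{\rm inex}^{-1}$.

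The algorithms in this proof depend continuously on $A$, so we may assume $aI<A<bI$. Then $\mathcal W=\operatorname{diag}(G^{1/2}F^{-1/2},I)$ commutes with each $\mathcal D_j$, and $\mathcal W\mathcal N\mathcal W^{-1}=\mathcal K$. Since $T-FGA^{-1}=A^{-1}$, the Schur complement of $A$ in $\mathcal K$ is $S$. Completing the square gives

$$
\Delta^2:=\|\mathcal W[u-u_*;\,y-y_*]\|_{\mathcal K}^2=r^\top GF^{-1}A^{-1}r+\|y-y_*\|_S^2, \tag{4.3}
$$

where $r=f_1-Ax-B^\top y$.

Each $\mathcal D_j^{-1}\mathcal K$ is self-adjoint in the $\mathcal K$ inner product. The iteration therefore multiplies $\Delta$ by at most

$$
\operatorname{sech}\big((k-i)\phi(j)\big)\operatorname{sech}\big(i\phi(j+1)\big)\le2\operatorname{sech}\Phi(k,l).
$$

The left side equals $\operatorname{sech}\Phi(k,l)$ if $i=0$ or $j=0$. For $f_1=0$ the initial value of $\Delta$ is $\|y_*\|_S$. This proves the bounds on $\mathsf E_0$.

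For general $f_1$ we must remove the weight $GF^{-1}$ from (4.3). Regard $F,G$ as functions of $\alpha\in[a,b]$. Put $\xi(\alpha)=(a+b-2\alpha)/(b-a)$ and $\xi(0)=\cosh\psi$, with $\psi>0$. Then $1-\xi^2=FG\sinh^2\psi$. Also $\tanh(\psi/2)=\kappa^{-1/2}$, so $\nu\psi\ge1$.

Let $\pi=U_{\nu-1}(\xi)/U_{\nu-1}(\cosh\psi)$, where $U_{\nu-1}$ is the Chebyshev polynomial of the second kind. On $[a,b]$ we have

$$
FG\pi^2\le1/\sinh^2\nu\psi\le1 .
$$

Thus $p_1=F\pi$ and $p_2=-G\pi$ belong to $\Pi_\nu$, and they satisfy $p_1^2\,G/F\le1$ and $p_2^2\le G/F$ on $(a,b)$.

Start the iteration from $x=A^{-1}(I-p_1(A))f_1$ and $y=0$. Then $r=p_1(A)f_1$, so initially $\Delta\le|||[x_*;y_*]|||$. At the end, add $A^{-1}(I-p_2(A))r$ to $x$. This replaces $r$ by $p_2(A)r$, so the error in $|||\cdot|||$ is at most the value of $\Delta$ reached by the iteration.

Both corrections are polynomials in $A$ of degree $\nu-1$. Together with the initial and final residuals, they add $2\nu$ products with $A$ and one with each of $B$ and $B^\top$.

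*Proof of the lower bound.* We use a chain with adaptively chosen orthogonal coordinates, following the classical method of Nemirovsky [13]. In addition, the block structure of $A$ is chosen according to the moments at which the algorithm applies $A$.

*Step 1: a family of chains.* For $\theta>0$ define

$$
Q_\theta(s,t)=\tanh\tfrac\theta2\,(s+t)^2+\coth\tfrac\theta2\,(s-t)^2=\frac{2\big((s^2+t^2)\cosh\theta-2st\big)}{\sinh\theta}.
$$

This is twice the minimum of $\int_0^\theta(w'^2+w^2)$ over functions with end values $s,t$. Consequently

$$
\min_r\big(Q_\theta(s,r)+Q_{\theta'}(r,t)\big)=Q_{\theta+\theta'}(s,t). \tag{4.4}
$$

Consider a path with nodes $0,\dots,l$, where edge $i$ joins nodes $i-1$ and $i$. For $y\in\mathbb R^{l+1}$ put $z_0=\sqrt2y_0$, $z_l=\sqrt2y_l$, and $z_i=y_i$ otherwise. Define $B_0^\top y\in\mathbb R^{2l}$ by giving edge $i$ the two coordinates

$$
\tfrac{\sqrt c}2(z_{i-1}+z_i),\qquad\tfrac{\sqrt d}2(z_{i-1}-z_i).
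$$

Their squares sum to $\frac{\sqrt{cd}}4Q_\eta(z_{i-1},z_i)$, which lies between $c$ and $d$ times $(z_{i-1}^2+z_i^2)/2$. Summing over the edges gives $cI\le B_0B_0^\top\le dI$.

Cut the path into cells of $j_1,j_2,\dots$ consecutive edges. On the coordinates of one cell, consider the orthogonal involution that reverses the order of the edges and changes the sign of each second coordinate. Let $A_0$ equal $b$ on its $+1$ eigenspace and $a$ on its $-1$ eigenspace. Thus $A_0$ is block diagonal, with one block for each cell. Put $S_0=B_0A_0^{-1}B_0^\top$.

On a cell with $j$ edges and end values $s,t$, split $z$ into its even and odd parts under reflection. These parts are mapped into the $+1$ and $-1$ eigenspaces. Their contributions to $y^\top S_0y$ are therefore weighted by $1/b$ and $1/a$, and can be minimized separately over the interior nodes. By uniqueness, the unconstrained minimizer with even (odd) end values is even (odd). By (4.4), the minimal contribution of the cell is

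$$
\frac{\sqrt{cd}}4\Big(\frac1b\tanh\frac{j\eta}2\,(s+t)^2+\frac1a\coth\frac{j\eta}2\,(s-t)^2\Big)=\frac14\sqrt{\frac{cd}{ab}}\ Q_{\phi(j)}(s,t).
$$

The prefactor does not depend on $j$, so we may apply (4.4) again at the cuts. With $\Theta=\sum\phi(j_t)$, the Schur complement of $S_0$ on the nodes $0,l$ is a positive multiple of

$$
\begin{bmatrix}\cosh\Theta&-1\\-1&\cosh\Theta\end{bmatrix}.
$$

Its inverse is the corresponding principal submatrix of $S_0^{-1}$. Therefore

$$
\frac{(S_0^{-1})_{l0}}{\sqrt{(S_0^{-1})_{00}(S_0^{-1})_{ll}}}=\frac1{\cosh\Theta}. \tag{4.5}
$$

*Step 2: answering the queries.* Fix an algorithm with budget $(k,l)$, and put $N=k+2l$. We construct admissible data

$$
A=U(A_0\oplus aI_N)U^\top,\qquad B=V(B_0\oplus\sqrt c\,I_N)U^\top,\qquad H_{\rm inex}=I,
$$

with orthogonal $U,V$. The last $N$ columns of $U$ and $V$ form $N$ spare pairs. Let $v_i$ be the column of $V$ for node $i$, and take $f_1=0$, $f_2=v_0$.

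Columns are fixed during the run, each orthogonal to those already fixed in the same matrix. We maintain the following property. After $i$ products with $B$, the fixed columns are those for nodes $0,\dots,i$, for edges $1,\dots,i+1$, and for some spare pairs.

Products with $H_{\rm inex}^{-1}=I$ and $C=0$ require no action. For any other query, first fix one new spare pair so that the query vector lies in the span of the fixed columns. Then proceed as follows.

- A product with $B^\top$ is already determined, since nodes $0,\dots,i$ meet only edges $1,\dots,i+1$.
- For a product with $B$, fix the columns for node $i+1$ and edge $i+2$. The answer is then determined. The budget ensures $i+1\le l-1$.
- For a product with $A$, end the current cell after edge $i+1$, unless a cell already ends there. This determines $A_0$ on the span of the first $i+1$ edges, which is invariant, and so determines the answer.

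Later cuts and later columns do not affect earlier answers.

When the algorithm returns $y$, use one more spare pair to put $y$ in the span of the fixed columns of $V$. At most $N$ pairs have been used. Close the last cell at edge $l$, and complete $U$ and $V$. The algorithm is deterministic, so on these data it reproduces the run just described. The column $v_l$ was not fixed during the run, hence $v_l^\top y=0$. There are at most $k$ cells, hence $\Theta\le\Phi(k,l)$.

Now $y_*=-S^{-1}v_0$ and $\|y_*\|_S^2=(S_0^{-1})_{00}$. By the Cauchy–Schwarz inequality,

$$
(S_0^{-1})_{l0}=v_l^\top(y-y_*)\le\sqrt{(S_0^{-1})_{ll}}\ \|y-y_*\|_S .
$$

Together with (4.5), this is the lower bound.

Finally, $A$ has only the eigenvalues $a$ and $b$. Thus $A^{-1}=((a+b)I-A)/(ab)$, and a solve with $A$ can be simulated by one product. □

Let $\rho_A=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\rho_H=\frac{\sqrt\chi-1}{\sqrt\chi+1}$. For an integer $j\ge1$ and budgets $(k,jk)$, the best deterministic convergence factor per outer step is thus

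$$
e^{-\phi(j)}=\frac{\rho_A+\rho_H^{\,j}}{1+\rho_A\rho_H^{\,j}} .
$$

It is attained with exactly $j$ inner steps in every outer step. Within the same budget, no deterministic choice of varying tolerances, warm starts or recycling improves it.

**5. The case of a semidefinite (2,2) block.** We now let $C$ range over all positive semidefinite matrices for which the data are admissible. In the analysis, $C$ acts like an additional eigenvalue $1$ of $A$.

THEOREM 5.1. *Let $a'=\min\{a,1\}$ and $b'=\max\{b,1\}$. For the class with $C\ge0$, Theorem 2.2, Corollary 2.3 and Theorem 3.2 hold with $a',b'$ in place of $a,b$ in the definition of $\Omega$ and in their conclusions. If $a\le1\le b$, Theorems 4.1 and 4.2 also hold for this class, with $C$ added to the (2,2) blocks of $\mathcal N$ and $\mathcal K$.*

*Proof.* The Schur complement becomes

$$
Z(\lambda)=\lambda(H_{\rm inex}-H)-(\lambda-1)^2\Big(B(A-\lambda I)^{-1}B^\top+\frac C{1-\lambda}\Big).
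$$

Since $H=BB^\top+C$, relation (2.1) holds for the interval $[a',b']$. When $H_{\rm inex}=I$ we also have $\|C\|\le d$. The inclusion of the spectrum in $\Omega$ and the upper bound on $\omega_k$ follow as before.

For the lower bound we need every point of $\Omega$ to be attained. This is clear if $a\le1\le b$, since $C=0$ is allowed. Otherwise one end of $[a',b']$ is $1$; call the other end $\alpha$. The admissible scalar data $A=\alpha$, $B=\sqrt t$, $C=1-t$, $H_{\rm inex}=1+e$, with $0\le t\le1$, give

$$
Z(\lambda)=\lambda e-(\lambda-1)^2\Big(\frac t{\alpha-\lambda}+\frac{1-t}{1-\lambda}\Big).
$$

With $e=0$ these data attain all of $[a',b']$. For real $\lambda$ outside that interval, the bracket ranges over all of $\Sigma(\lambda)$.

For nonreal $\lambda\in\Omega$ we have $\sigma=0$, so (2.4) reads $(1+e)|\lambda-1|^2\le e\beta$. Move $e$ toward zero until equality holds. This preserves (2.3), and the last assertion of Proposition 2.1 shows that $\lambda$ is attained. This proves Theorem 2.2 for the larger class. Corollary 2.3 and Theorem 3.2 follow, since they depend only on $\rho(\Omega)$.

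Finally, let $a\le1\le b$. Then $H/b\le C+BB^\top/b$ and $C+BB^\top/a\le H/a$, so (4.1) remains valid. Formula (4.2) acquires the term $Cy$, and (4.3) holds with $S=C+BA^{-1}B^\top$. The upper bounds of section 4 follow unchanged. The lower bounds persist because the class contains the problems with $C=0$. □

**6. Conclusions.** The worst-case asymptotic convergence factor of GMRES with an inexact constraint preconditioner is determined by the eigenvalues of problems with a single constraint. For small errors, the loss depends on the position of the defective unit eigenvalue relative to $[a,b]$, and the size of the eigenvalue displacement alone ranks the cases incorrectly. For $C=0$, or for $C\ge0$ with $a\le1\le b$, two scalar rescalings make the spectrum real and the loss linear in the error. Nested Chebyshev iteration then attains the optimal exponent among deterministic matrix-free algorithms, for every division of the work between outer and inner steps. These are worst-case results, and the optimal method requires the bounds (1.2) and (1.3). Rounding errors and randomized algorithms are not covered.

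## REFERENCES

[1] R. E. Bank, B. D. Welfert, and H. Yserentant, *A class of iterative methods for solving saddle point problems*, Numer. Math., 56 (1990), pp. 645–666.

[2] M. Benzi and V. Simoncini, *On the eigenvalues of a class of saddle point matrices*, Numer. Math., 103 (2006), pp. 173–196.

[3] L. Bergamaschi, *On eigenvalue distribution of constraint-preconditioned symmetric saddle point matrices*, Numer. Linear Algebra Appl., 19 (2012), pp. 754–772.

[4] J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp., 50 (1988), pp. 1–17.

[5] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[6] E. Giladi, G. H. Golub, and J. B. Keller, *Inner and outer iterations for the Chebyshev algorithm*, SIAM J. Numer. Anal., 35 (1998), pp. 300–319.

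[7] G. H. Golub and M. L. Overton, *The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems*, Numer. Math., 53 (1988), pp. 571–593.

[8] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[9] C. Greif, J. Liesen, and J. Ramme, *On Bramble–Pasciak-type preconditioners and their properties*, arXiv:2611.34379, 2026.

[10] C. Keller, N. I. M. Gould, and A. J. Wathen, *Constraint preconditioning for indefinite linear systems*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1300–1317.

[11] P. Krzyżanowski, *On block preconditioners for saddle point problems with singular or indefinite (1,1) block*, Numer. Linear Algebra Appl., 18 (2011), pp. 123–140.

[12] G. F. Lawler, *Conformally Invariant Processes in the Plane*, American Mathematical Society, 2005.

[13] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

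[14] Y. Notay, *A new analysis of block preconditioners for saddle point problems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 143–173.

[15] Y. Notay, *Convergence of some iterative methods for symmetric saddle point linear systems*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 122–146.

[16] I. Perugia and V. Simoncini, *Block-diagonal and indefinite symmetric preconditioners for mixed finite element formulations*, Numer. Linear Algebra Appl., 7 (2000), pp. 585–616.

[17] J. Pestana and A. J. Wathen, *Combination preconditioning of saddle point systems for positive definiteness*, Numer. Linear Algebra Appl., 20 (2013), pp. 785–808.

[18] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.

[19] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[20] T. J. Rivlin and H. S. Shapiro, *A unified approach to certain problems of approximation and minimization*, J. Soc. Indust. Appl. Math., 9 (1961), pp. 670–699.

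[21] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, in Proc. AISTATS, 2022; arXiv:2102.11079.

[22] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, *Optimal algorithms for smooth and strongly convex distributed optimization in networks*, in Proc. ICML, 2017; arXiv:1702.08704.

[23] J. Schöberl and W. Zulehner, *Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 752–773.

[24] D. Sesana and V. Simoncini, *Spectral analysis of inexact constraint preconditioning for symmetric saddle point matrices*, Linear Algebra Appl., 438 (2013), pp. 2683–2700.

[25] W. Zulehner, *Analysis of iterative methods for saddle point problems: a unified approach*, Math. Comp., 71 (2002), pp. 479–505.
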